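# Safe Kernel Consensus on Expanders: Asymptotically Optimal Degree among Memoryless Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many neighbors an agent needs for resilient consensus in $\mathbb R^d$ when up to $F$ of them may be faulty. The safe kernel algorithm of Yan, Mo, Li and Wen is well defined with $(d+1)F+1$ neighbors. Its robustness conditions, however, force a maximum degree of at least $2(d+1)F$ under $F$-local attacks and $2dF$ under $F$-total attacks. We show that expanders avoid this cost. For fixed $d$ and $F\to\infty$, the unmodified algorithm succeeds on almost all large regular networks of degree $(d+2+o(1))F$ under $F$-local attacks. Degree $(d+1+o(1))F$ is enough if the attack is $F$-total, or if each attacker sends the same value to all its neighbors. No memoryless algorithm improves these constants on any network. If $F$ overestimates the number of faulty neighbors by a lower-order margin, the convergence rate is independent of the network size. If the overall fraction of attackers is sufficiently below the fraction discarded locally, the limit lies in a safe kernel of all the benign initial states, at a depth linear in the network size.

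## 1. Introduction

Consensus protocols let a group of agents settle on one value by exchanging messages with their neighbors. When some agents misbehave, the others should still agree, and their decision should lie in the convex hull of their own initial states. For scalar states this is achieved by discarding extreme values (Dolev et al. (1986)), and the networks on which the method works are well understood (Vaidya et al. (2012); LeBlanc et al. (2013)).

Vector states were first treated on complete networks (Mendes et al. (2015)), where contraction rates are still being improved (Melnyk (2026)). For incomplete networks, Vaidya (2014) gives a necessary condition and a stronger sufficient one. Yan et al. (2019) let each agent average the vertices of a "safe kernel", and state sufficient conditions in terms of network robustness. Yan et al. (2022) replace the vertices by two cheaper "middle points" under the same conditions. Park and Hutchinson (2017) and Abbas et al. (2022) obtain safe points from Tverberg partitions and centerpoints. Such points can be guaranteed to exist when fewer than a fraction $1/(d+1)$ of the neighbors are faulty. Their existence does not imply agreement, as two large cliques joined by one edge show.

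Yan et al. (2019) read their conditions as a trade-off between communication and security. In terms of links per agent, this trade-off has a gap. The kernel is nonempty with $(d+1)F+1$ neighbors. Yet the sufficient conditions of Vaidya (2014) and Yan et al. (2019, 2022) all imply $(dF+1)$-robustness, which forces some agent to have at least $2dF$ neighbors. Results on robust random graphs (Zhang et al. (2015)) and on the sparsest robust graphs (Lee and Panagou (2025)) therefore cannot close the gap. Does a large network need the additional links?

We prove that it does not, when $F$ is large compared with $d$. The table gives the maximum degree to leading order, for fixed $d$ and $F\to\infty$.

| Attack model | Forced by the earlier conditions | Sufficient on expanders, and necessary for memoryless algorithms |
|---|---|---|
| $F$-total, with $F$ negligible against the network size | $2dF$ | $(d+1)F$ |
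| $F$-local, same value to all neighbors | $2(d+1)F$ | $(d+1)F$ |
| $F$-local, arbitrary messages | $2(d+1)F$ | $(d+2)F$ |

The gain comes from a particular feature of the original algorithm: it gives weight to *every* vertex of the kernel. The algorithms of Vaidya (2014) and Yan et al. (2022), which allow any choice of safe points, can stall whenever the maximum degree is below $2dF$. With some margin in the number of attackers, we also obtain a size-independent convergence rate and locate the limit deep inside the benign convex hull.

Several ideas are borrowed. A point shared by the safe regions of different agents underlies the complete-network analysis of Mendes et al. (2015). Our lower bound combines their simplex argument, in the form used by Vaidya (2014), with a random coloring. Confining faults to a slightly larger set of an expander goes back to Dwork et al. (1988) and Upfal (1994). The new steps are to show that almost all kernels share a point although typical neighborhoods are disjoint, and to turn this into a contraction for *all* benign agents.

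*Notations:* $\operatorname{Conv}$ denotes the convex hull, $\operatorname{Ver}$ the vertex set of a polytope, and $\operatorname{diam}$ the Euclidean diameter. Sums of sets are Minkowski sums. Collections of states are multisets. The integers $d$ and $F$ are positive.

## 2. Preliminaries

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a simple, undirected and connected network with $N\ge2$ agents, and let $\mathcal N_i$ be the set of neighbors of agent $i$.

**Definition 1** ($r$-robust network). The network is $r$-robust if, of any two disjoint nonempty sets of agents, at least one contains an agent with at least $r$ neighbors outside that set.

Suppose now that every agent has degree $D$. Let $\lambda$ be the norm of the adjacency matrix on the vectors with zero sum. The network is called an expander when $\lambda/D$ is small. Applying the matrix to the centered indicator vector of a set $A\subset\mathcal V$ gives

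$$\sum_{i\in\mathcal V}\Big(|\mathcal N_i\cap A|-\frac{D|A|}{N}\Big)^2\le\lambda^2|A|. \tag{1}$$

Thus most neighborhoods are fair samples of any one set. We need them to remain fair when every agent is tested on a halfspace of its own.

**Definition 2** ($\varepsilon$-representative network). Let $\varepsilon>0$. A $D$-regular network is $\varepsilon$-representative in dimension $d$ if $\lambda\le\varepsilon^2D$ and, for all $u_1,\dots,u_N,z_1,\dots,z_N\in\mathbb R^{d+1}$, the sets $S_i=\{j:u_i^Tz_j>0\}$ satisfy

$$\frac1N\sum_{i\in\mathcal V}\Big(\frac{|S_i|}{N}-\frac{|S_i\cap\mathcal N_i|}{D}\Big)\le\varepsilon^2. \tag{2}$$

Section 5.1 shows that good expanders have this property.

**Definition 3** ($g$-closed set). A set $A\subset\mathcal V$ is $g$-closed if every agent outside $A$ has at most $g$ neighbors in $A$.

## 3. Problem Formulation

The agents are divided into a nonempty benign set $\mathcal B$ and a faulty set $\mathcal F$. At each time $k\ge0$, a benign agent $i$ sends its state $x^i(k)\in\mathbb R^d$ to its neighbors and receives one vector from each of them. For $A\subset\mathcal V$, write

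$$\Omega_A(k)=\operatorname{Conv}\{x^i(k):i\in\mathcal B\setminus A\},\qquad \Omega(k)=\Omega_\varnothing(k).$$

An algorithm is *resilient* on $\mathcal G$ if the following hold for all initial states and all admissible attacks.

1. *Agreement:* the benign states converge to a common limit $\hat x$.
2. *Validity:* the benign states always lie in $\Omega(0)$.

An algorithm is *memoryless* if each new state is a function of the agent's current state and the vectors it has just received. The function may depend on the agent, the time and the network. It must ensure $\Omega(k+1)\subset\Omega(k)$ for every configuration of states and every admissible attack. For time-invariant functions, this requirement is the same as validity.

### 3.1 Attack model

Faulty agents may know everything, collude and send arbitrary vectors. A faulty agent is *consistent* if at each time it sends the same vector to all its neighbors. Otherwise it *equivocates*. We denote by $\psi N$ the number of equivocating agents.

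We consider three models, and attach an integer $p$ to each.

1. ($F$-total, $p=d+1$.) We have $|\mathcal F|\le F$, and equivocation is allowed.
2. (Consistent $F$-local, $p=d+1$.) Every benign agent has at most $F$ faulty neighbors, and all faulty agents are consistent.
3. ($F$-local, $p=d+2$.) Every benign agent has at most $F$ faulty neighbors, and equivocation is allowed.

The first two models are special cases of the third.

## 4. The Safe Kernel Strategy

**Definition 4.** For a multiset $\mathcal A$ of $m$ points and $0\le n<m$, let $\Psi(\mathcal A,n)$ be the intersection of the convex hulls of all its submultisets of size $m-n$.

**Algorithm 1** (Yan et al. (2019)). At time $k$, each benign agent $i$ proceeds as follows.

1. It collects the vectors received from its neighbors in $\mathcal X^i(k)$.
2. It computes the safe kernel $\mathcal R^i(k)=\Psi(\mathcal X^i(k),F)$.
3. It takes $x^i(k+1)$ to be a convex combination of $x^i(k)$ and the points of $\operatorname{Ver}(\mathcal R^i(k))$, with every weight at least $\alpha$.

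Here $0<\alpha\le1/2$. The number of vertices is bounded in terms of $d$ and the degree, so $\alpha$ can be chosen independently of $N$. Our results hold for every admissible choice of weights.

We first record what robustness costs.

**Proposition 1.** *An $(r+1)$-robust network has maximum degree at least $2r$. Moreover, if all degrees lie between $(d+1)F+1$ and $2dF-1$, then the algorithms of Vaidya (2014) and Yan et al. (2022) each have an attack-free run without agreement.*

*Proof.* Stiebitz (1996) proves the following. If nonnegative integers $a_i$ satisfy $|\mathcal N_i|\ge2a_i+1$, then $\mathcal V$ splits into two nonempty parts so that each $i$ has at least $a_i$ neighbors in its own part. Take $a_i=\lfloor(|\mathcal N_i|-1)/2\rfloor$. If all degrees are below $2r$, every agent then has at most $r$ neighbors in the other part. This proves the first claim.

For the second, take $r=dF$ and start the two parts at two different points. Both algorithms average the agent's state with points computed from groups of $(d+1)F+1$ received vectors. One allows any Tverberg point of a group, that is, a point common to the hulls of $F+1$ parts partitioning the group. The other allows any point of the group's kernel. Every group contains $F+1$ copies of the agent's own state, so that state is an allowed choice in both cases. With this choice nobody moves. ∎

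## 5. Algorithm Analysis

The following hypothesis takes the place of robustness.

**Assumption 1.** The network is $D$-regular and $\varepsilon$-representative, the attack is $F$-local, and

$$\frac FD+4\varepsilon\le\frac{1-\psi}{d+1}. \tag{3}$$

It implies $\varepsilon\le1/8$ and $D\ge(d+1)F+8\varepsilon D$. In particular $D\ge(d+1)F+1$.

### 5.1 Realizability

We check that the kernels are nonempty and that representative networks exist. Two classical facts are used (see Matoušek (2002)).

- *Helly's theorem:* finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.
- *Centerpoint theorem:* for any $n$ points in $\mathbb R^d$ there is a point $c$ such that every halfspace containing $c$ contains at least $n/(d+1)$ of them.

**Lemma 1.** *Let $\mathcal A$ consist of at least $(d+1)F+1$ points, and let $K$ be convex.*

1. *If all but at most $F$ points of $\mathcal A$ lie in $K$, then $\Psi(\mathcal A,F)\subset K$.*
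2. *If at least $dF+1$ points of $\mathcal A$ lie in $K$, then $\Psi(\mathcal A,F)$ meets $K$. In particular, the kernel is nonempty.*
3. *If $c\notin\Psi(\mathcal A,F)$, then some open halfspace contains $c$ and at most $F$ points of $\mathcal A$.*

*Proof.* In the first case, one of the hulls in Definition 4 lies in $K$. In the second, any $d+1$ of those hulls share a point of $\mathcal A$, and any $d$ of them share a point of $\mathcal A$ that lies in $K$. Helly's theorem therefore applies to the hulls together with $K$. In the third, separate $c$ strictly from a hull that misses it. ∎

**Proposition 2.**

1. *For every $d$ and $\varepsilon\in(0,1)$ there is $\eta>0$ such that every $D$-regular network with $\lambda\le\eta D$ is $\varepsilon$-representative.*
2. *There is an absolute constant $C_0$ with the following property. Fix $d$ and $D\ge3$, and let $N\to\infty$ with $DN$ even. With probability tending to one, a uniformly random $D$-regular network is $\varepsilon$-representative for $\varepsilon=C_0(d/D)^{1/4}$.*

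*Proof of 1.* We use the container lemma of Braverman et al. (2019, Theorem 2.6), in its complementary form. For $\gamma>0$ there is $M=M(d,\gamma)$ such that every finite $U\subset\mathbb R^{d+1}$ has a family of at most $M$ subsets with this property: each halfspace $H$ contains a member that omits at most $\gamma|U|$ points of $H\cap U$.

Let $u_i,z_j$ be given. For small $t>0$ we have $S_i=\{j:u_i^Tz_j>t\}$, and no product equals $t$. Hence we may perturb the $z_j$ to be distinct while every $S_i$ is still cut out by a halfspace.

Apply the lemma with $\gamma=\varepsilon^2/2$. It gives sets $P_1,\dots,P_M\subset\mathcal V$ and a partition $I_1,\dots,I_M$ of $\mathcal V$ such that $P_l\subset S_i$ and $|S_i\setminus P_l|\le\gamma N$ for $i\in I_l$. By (1) and the Cauchy–Schwarz inequality, the left side of (2) is at most

$$\gamma+\frac1{DN}\sum_l\sum_{i\in I_l}\Big(\frac{D|P_l|}N-|P_l\cap\mathcal N_i|\Big)\le\gamma+\frac{\lambda}{DN}\sum_l\sqrt{|I_l|N}\le\gamma+\frac{\lambda\sqrt M}{D}.$$

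Take $\eta=\varepsilon^2/(2\sqrt M)$.

*Proof of 2.* With probability tending to one, $\lambda\le2\sqrt{D-1}+o(1)$ (Friedman (2008)). It remains to bound the left side of (2) by $O(\sqrt{d/D})$. All implied constants below are absolute.

Let $\mathcal Q$ be the family of all sets $Q=\{(i,j)\in\mathcal V^2:u_i^Tz_j>0\}$. The left side of (2) equals $|Q|/N^2$ minus the fraction of the $DN$ ordered adjacent pairs that lie in $Q$.

Whether a pair lies in $Q$ is decided by the sign of a quadratic polynomial in $v=2(d+1)N$ variables. Any $n\ge v$ such polynomials have at most $(100n/v)^v$ sign patterns (Matoušek (2002), Theorem 6.2.1). So $\mathcal Q$ has VC dimension $O(dN)$.

For a family of VC dimension at most $h$, the frequencies in $n$ independent samples approximate all its probabilities within $O(\sqrt{h/n})$, except with probability at most $e^{-h}$ (Li et al. (2001)). Draw a word $w$ of $DN$ independent uniform letters from $\mathcal V$. Apply this bound to the pairs $(w_{2t-1},w_{2t})$, and again to their reversals. With probability tending to one, the fraction of these $DN$ ordered pairs that lie in $Q$ is within $O(\sqrt{d/D})$ of $|Q|/N^2$, for all $Q\in\mathcal Q$.

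Among the words that use every letter exactly $D$ times, choose $w'$ uniformly from those nearest to $w$ in Hamming distance. If $i$ occurs $n_i$ times in $w$, this distance is $\frac12\sum_i|n_i-D|$. Its mean is at most $N\sqrt D/2$, and changing one letter changes it by at most one. By the bounded differences inequality, it exceeds $N\sqrt D$ with probability at most $e^{-N/2}$. Outside this event, passing from $w$ to $w'$ changes each of the fractions above by at most $2/\sqrt D$.

The construction commutes with permutations of the positions, so $w'$ is uniform among the words that use every letter $D$ times. Its pairs therefore form the configuration model. For fixed $D$, this multigraph is simple with probability bounded away from zero, and conditionally on being simple it is a uniform $D$-regular graph (Bollobás (1980)). The conditioning preserves events whose probability tends to one. ∎

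### 5.2 Resiliency

The next lemma is the only place where the update rule enters. It says that an agent moves toward every point of its kernel at once.

**Lemma 2.** *Suppose that the kernels are nonempty and that every benign agent outside $A$ has at most $F$ neighbors in $A\cup\mathcal F$. Then for all $i\in\mathcal B\setminus A$ and all $y\in\mathcal R^i(k)$,*

$$x^i(k+1)\in\alpha y+(1-\alpha)\Omega_A(k)\subset\Omega_A(k). \tag{4}$$

*In particular, $\Omega_A(k+1)\subset\Omega_A(k)$.*

*Proof.* All but at most $F$ of the received vectors lie in $\Omega_A(k)$, so $\mathcal R^i(k)\subset\Omega_A(k)$. Write $y=\sum_v\mu_vv$ as a convex combination of the vertices of the kernel. In the update, subtract $\alpha\mu_v$ from the weight of each vertex $v$. The remaining weights are nonnegative, sum to $1-\alpha$, and multiply points of $\Omega_A(k)$. ∎

The case $A=\varnothing$ is the validity theorem of Yan et al. (2019). We next collect standard consequences of expansion.

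**Lemma 3.** *Let the network be $\varepsilon$-representative with $\varepsilon\le1/8$, and let $A\subset\mathcal V$.*

1. *At most $\varepsilon^2|A|$ agents have $(|A|/N+\varepsilon)D$ or more neighbors in $A$.*
2. *If $|A|\le(g/D-2\varepsilon)N$, then $A$ lies in a $g$-closed set of size at most $\min\{2|A|,\,|A|+\varepsilon N\}$.*
3. *Under an $F$-local attack, $|\mathcal F|/N\le F/D+\varepsilon^2$.*

*Proof.* Each agent in statement 1 contributes at least $\varepsilon^2D^2$ to the left side of (1), whose right side is at most $\varepsilon^4D^2|A|$.

For statement 2, put $A_0=A$ and $A_{t+1}=A\cup\{i:|\mathcal N_i\cap A_t|>g\}$. These sets increase to a $g$-closed set. If $A_t$ obeys the claimed size bound, then $g\ge(|A_t|/N+\varepsilon)D$. Statement 1 then gives $|A_{t+1}|\le|A|+\varepsilon^2|A_t|$, so $A_{t+1}$ obeys the bound too.

For statement 3, let $\phi=|\mathcal F|/N<1$. The centered indicator vector of $\mathcal F$ has squared norm $\phi(1-\phi)N$. Hence at least $(D-\lambda)\phi(1-\phi)N$ edges join $\mathcal F$ to $\mathcal B$. There are at most $F(1-\phi)N$ such edges, so $D\phi\le F+\lambda$. ∎

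The central observation is that almost all kernels have a common point.

**Lemma 4.** *Under Assumption 1, for every $k$ there are a point $c(k)$ and a set $E(k)\subset\mathcal B$ with $|E(k)|\le\varepsilon N/4$ such that $c(k)\in\mathcal R^i(k)$ for all $i\in\mathcal B\setminus E(k)$.*

*Proof.* Each of the $(1-\psi)N$ benign or consistent agents $j$ sends a single vector $x^j(k)$. Let $c(k)$ be a centerpoint of these vectors, and let $E(k)$ be the set of benign agents whose kernels miss it.

Put $z_j=(x^j(k),1)$ for the benign and consistent agents, and $z_j=0$ for the others. For $i\in E(k)$, Lemma 1 gives an open halfspace $\{x:u_i^T(x,1)>0\}$ that contains $c(k)$ and at most $F$ of the vectors received by $i$. Thus

$$\frac{|S_i|}N-\frac{|S_i\cap\mathcal N_i|}D\ge\frac{1-\psi}{d+1}-\frac FD\ge4\varepsilon .$$

For all other $i$, put $u_i=0$, so that $S_i=\varnothing$. Now (2) gives $4\varepsilon|E(k)|/N\le\varepsilon^2$. ∎

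The exceptional agents are reached in later steps. Let $\Gamma(A)$ be the set of agents with at least $2\varepsilon D$ neighbors in $A$.

**Lemma 5.** *Under Assumption 1, let $|A|\le\varepsilon N$. Then $|\Gamma(A)|\le\varepsilon^2|A|$. Moreover, $\mathcal R^i(k)$ meets $\Omega_A(k)$ for every $k$ and every benign $i\notin\Gamma(A)$.*

*Proof.* The size bound follows from Lemma 3. A benign agent outside $\Gamma(A)$ has more than $D-F-2\varepsilon D\ge dF$ neighbors in $\mathcal B\setminus A$. Apply Lemma 1 with $K=\Omega_A(k)$. ∎

**Theorem 1** (Agreement). *Under Assumption 1, Algorithm 1 achieves validity and agreement. With $T=\lceil\ln N/\ln(1/\varepsilon)\rceil$, for every $k$,*

$$\operatorname{diam}\Omega(k+T)\le(1-\alpha^T)\operatorname{diam}\Omega(k).$$

*Proof.* Fix $k$, and put $A_1=E(k)$ and $A_{t+1}=\Gamma(A_t)$. Lemmas 4 and 5 give $|A_t|\le\varepsilon^{2t-1}N/4$. Hence $A_T=\varnothing$. We claim that

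$$\Omega_{A_t}(k+t)\subset\alpha^tc(k)+(1-\alpha^t)\Omega(k). \tag{5}$$

For $t=1$, apply (4) with $A=\varnothing$ and $y=c(k)$ to each benign agent outside $A_1$.

Suppose that (5) holds for $t$, and let $i\in\mathcal B\setminus A_{t+1}$. By Lemma 5 there is $y\in\mathcal R^i(k+t)\cap\Omega_{A_t}(k+t)$. Using (4) with $A=\varnothing$ and the inclusion $\Omega(k+t)\subset\Omega(k)$, we get

$$x^i(k+t+1)\in\alpha y+(1-\alpha)\Omega(k)\subset\alpha^{t+1}c(k)+(1-\alpha^{t+1})\Omega(k).$$

This proves (5), and the case $t=T$ is the stated inequality. The nested compact sets $\Omega(k)$ therefore shrink to a point. ∎

**Remark 1.** No agent knows $c(k)$, which depends on the whole network. An agent that picks an arbitrary point of its kernel may make no progress toward it. An agent that weights all the vertices always makes progress.

### 5.3 Speed and accuracy

For fixed $\alpha$ and $\varepsilon$, Theorem 1 halves the diameter in a number of steps polynomial in $N$. A small margin in the fault bound gives an estimate of the same form as for linear averaging on an expander.

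**Theorem 2** (Rate). *Let Assumption 1 hold, and suppose that every benign agent has at most $F-3\varepsilon D$ faulty neighbors. With $\tau=\lceil\alpha^{-1}\ln(8/\alpha)\rceil$,*

$$\operatorname{diam}\Omega(k)\le\sqrt N\,\Big(1-\frac\alpha2\Big)^{\lfloor k/(\tau+1)\rfloor}\operatorname{diam}\Omega(0).$$

*Proof.* Call a set closed if it is $3\varepsilon D$-closed. The additional hypothesis makes Lemma 2 applicable to every closed set. By Lemma 3, every set of size at most $\varepsilon N$ lies in a closed set at most twice as large. The same lemma and (3) give $|\mathcal B|\ge N/2$, so the hulls below are nonempty.

We measure the disagreement that remains after ignoring closed sets of various sizes. For integers $l\ge0$, put $s_l=4^{-l}\varepsilon N$ and

$$W_l(k)=\min\{\operatorname{diam}\Omega_A(k): A\text{ closed},\ |A|\le s_l\}.$$

The empty set is closed, so $W_l(k)\le\operatorname{diam}\Omega(k)$. By Lemma 2, $W_l(k)$ is nonincreasing in $k$. Let $\beta=(1-\alpha)^\tau\le\alpha/8$.

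*Step 1.* We show that, for $l\ge1$,

$$W_l(k+\tau)\le(1-\beta)W_{l-1}(k)+\beta W_{l+1}(k). \tag{6}$$

Let $A$ attain $W_{l-1}(k)$, and let $A'$ attain $W_{l+1}(k)$. By Lemma 5,

$$|A'\cup\Gamma(A)|\le s_l/4+4\varepsilon^2s_l\le s_l/2 .$$

So this union lies in a closed set $A''$ with $|A''|\le s_l$. For $t\ge k$, Lemmas 2 and 5 give

$$\Omega_{A''}(t+1)\subset\alpha\,\Omega_A(t)+(1-\alpha)\,\Omega_{A''}(t).$$

Here $\operatorname{diam}\Omega_A(t)\le W_{l-1}(k)$, and initially $\operatorname{diam}\Omega_{A''}(k)\le W_{l+1}(k)$. Taking diameters and iterating $\tau$ times proves (6).

*Step 2.* We show that

$$W_0(k+1)\le(1-\alpha)W_1(k). \tag{7}$$

Let $A'$ attain $W_1(k)$. Since $|A'\cup E(k)|\le s_0/2$, this union lies in a closed set $A''$ with $|A''|\le s_0$. Lemmas 2 and 4 give

$$\Omega_{A''}(k+1)\subset\alpha c(k)+(1-\alpha)\Omega_{A''}(k).$$

As $\Omega_{A''}(k)\subset\Omega_{A'}(k)$, this proves (7).

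*Step 3.* Put $U(k)=\sup_l2^{-l}W_l(k)$, so that $U(0)\le\operatorname{diam}\Omega(0)$. For $l\ge1$, (6) yields

$$2^{-l}W_l(k+\tau)\le\tfrac12(1+3\beta)U(k)\le(1-\alpha/2)U(k).$$

Combining the first of these inequalities for $l=1$ with (7) gives

$$W_0(k+\tau+1)\le(1-\alpha)(1+3\beta)U(k)\le(1-\alpha/2)U(k).$$

Hence $U(k+\tau+1)\le(1-\alpha/2)U(k)$. Finally, $L=\lfloor\log_4N\rfloor$ satisfies $s_L<1$. Therefore $\operatorname{diam}\Omega(k)=W_L(k)\le2^LU(k)\le\sqrt N\,U(k)$. ∎

Validity places the limit somewhere in $\Omega(0)$. The next theorem shows that the local kernels together act as one kernel of the whole network.

**Theorem 3** (Accuracy). *Let Assumption 1 hold, and let $\mathcal X_{\mathcal B}$ be the multiset of benign initial states. For every integer $n$ with*

$$0\le n\le\Big(\frac FD-2\varepsilon\Big)N-|\mathcal F|,$$

*the limit satisfies $\hat x\in\Psi(\mathcal X_{\mathcal B},n)$.*

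*Proof.* Let $S$ be any set of $n$ benign agents. By Lemma 3, $S\cup\mathcal F$ lies in an $F$-closed set $A$ with $|A|\le(F/D-\varepsilon)N<N$. The agents outside $A$ are benign, and by Lemma 2 they stay in $\Omega_A(0)$. They converge to $\hat x$ by Theorem 1. Thus $\hat x\in\Omega_A(0)\subset\Omega_S(0)$. Intersect over all $S$. ∎

**Remark 2.** Suppose that nobody attacks and that $F=\lfloor(1/(d+1)-4\varepsilon)D\rfloor\ge1$. Then every halfspace containing $\hat x$ contains at least a fraction $1/(d+1)-6\varepsilon-1/D$ of the initial states. So the algorithm computes an approximate centerpoint, with a degree independent of $N$. Building a deep point from local ones is also the idea of the iterated Radon method of Clarkson et al. (1996).

**Remark 3.** Theorems 1–3 hold for any update rule satisfying (4) with $\alpha\le1/2$. One such rule moves the agent to the centroid $b$ of its kernel, taken within the kernel's affine hull. A classical inequality of Minkowski says that $b+(b-y)/d$ lies in the kernel whenever $y$ does. This gives (4) with $\alpha=1/(d+1)$, and the rate in Theorem 2 then depends on $d$ alone. Charron-Bost et al. (2016) use centroids in the same way in networks without attackers.

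### 5.4 Optimality of the degree

The lower bound needs neither regularity nor expansion. Let $\Delta$ be the maximum degree, and consider the condition

$$\Delta\le p\Big(F-3\sqrt{F\ln(pF)}\Big). \tag{8}$$

**Lemma 6.** *If $p\ge2$ and (8) holds, then the agents have a nonconstant coloring with $p$ colors in which every agent has at most $F$ neighbors of each color.*

*Proof.* If $\Delta\le F$, any nonconstant coloring works. Otherwise, color the agents independently and uniformly, and put $t=3\sqrt{F\ln(pF)}$. The number of neighbors of a given agent with a given color is binomial, with mean $\mu\le F-t$. By the Chernoff bound, it exceeds $F$ with probability at most

$$\exp\Big(-\frac{t^2}{2(\mu+t/3)}\Big)\le(pF)^{-9/2}.$$

So the requirement fails at a given agent with probability at most $q=p(pF)^{-9/2}$. This event is mutually independent of the corresponding events at all but at most $\Delta^2-1$ other agents. The Lovász local lemma (see Alon and Spencer (2016)) avoids all these events when $eq\Delta^2\le1$. Here $eq\Delta^2\le ep^{-3/2}<1$. The resulting coloring is nonconstant because $\Delta>F$. ∎

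**Theorem 4** (Impossibility). *Fix one of the three attack models, with its value of $p$. If (8) holds, no memoryless algorithm is resilient. In the consistent $F$-local model, no deterministic algorithm is resilient, even with memory and message relaying.*

*Proof.* Take the coloring of Lemma 6, numbered so that colors $0$ and $1$ both occur. Let $v_0,\dots,v_d$ be the vertices of a simplex, and let $K_m$ be the facet opposite $v_m$. Start the agents of color $l\le d$ at $v_l$.

If $p=d+1$, let nobody be faulty. If $p=d+2$, let the agents of color $d+1$ be faulty, and let them send each benign neighbor its own state. This attack is $F$-local.

Consider a memoryless algorithm, a benign agent $i$ at $v_l$, and an index $m\ne l$. At most $F$ neighbors send $v_m$ to $i$. The same inputs to $i$ arise in another configuration, where those neighbors are the only faulty agents, they are consistent, and all benign states lie in $K_m$. That configuration is admissible in each model, so the new state of $i$ lies in $K_m$. Since $\bigcap_{m\neq l}K_m=\{v_l\}$, the agent stays at $v_l$. By induction nobody ever moves, and agreement fails.

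Now suppose that a deterministic algorithm is resilient in the consistent $F$-local model. Its attack-free run from the states above has a limit $\hat x$. For each $m$, the same run arises when the agents of color $m$ are faulty but follow the protocol. Validity gives $\hat x\in K_m$ for all $m$. The facets have no common point, which is a contradiction. ∎

We can now combine the two directions.

**Theorem 5** (Degree threshold). *Fix one of the three attack models, with its value of $p$.*

1. *There is an absolute constant $C$ with the following property. Fix $d$, $F\ge(Cd)^4$ and*
$$D\ge pF+Cd^2F^{3/4}.$$
*As $N\to\infty$ with $DN$ even, Algorithm 1 is resilient on a uniformly random $D$-regular network with probability tending to one.*
2. *Fix $d$, and consider a sequence of regular networks and fault bounds with $\lambda/D\to0$ and $F/D\to\theta$. In the $F$-total model, suppose also that $F/N\to0$. If $\theta<1/p$, then Algorithm 1 is resilient from some point in the sequence on. If $\theta>1/p$, then from some point on no memoryless algorithm is resilient.*

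*Proof.* We first show that Algorithm 1 is resilient on an $\varepsilon$-representative network whenever

$$F/D+5\varepsilon\le1/p, \tag{9}$$

provided that $F/N\le\varepsilon$ in the $F$-total model. By Theorem 1 it suffices to check (3).

- In the $F$-total model, $\psi\le\varepsilon$, so the right side of (3) is at least $1/p-\varepsilon$.
- In the consistent model, $\psi=0$, so the right side equals $1/p$.
- In the $F$-local model, Lemma 3 and (9) give $\psi\le1/(d+2)$, so the right side is at least $1/(d+2)=1/p$.

For statement 1, take $\varepsilon=C_0(d/D)^{1/4}$ from Proposition 2 and $C=43C_0$. The left side of (9) decreases with $D$, so it suffices to check (9) at $D_0=pF+Cd^2F^{3/4}$. From $p\le3d$ and $F\ge(Cd)^4$ we get $D_0\le4dF$. Hence

$$5pC_0d^{1/4}D_0^{3/4}\le43C_0d^2F^{3/4}=D_0-pF,$$

which is (9).

For statement 2 with $\theta<1/p$, fix $\varepsilon>0$ with $\theta+5\varepsilon<1/p$ and apply the first part of Proposition 2. For $\theta>1/p$, note that $\lambda\ge1$, as one sees by testing the adjacency matrix on the difference of the unit vectors of two adjacent agents. Thus $D\to\infty$ and $F\to\infty$. Then (8) eventually holds, and Theorem 4 applies. ∎

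**Remark 4.** In statement 1 only the network is random. The initial states, the faulty agents and the weights may all be chosen after it is known. For fixed $d$ and $D=O(F)$, the margin $3\varepsilon D$ in Theorem 2 is $O(F^{3/4})$. The size-independent rate is therefore obtained without changing the leading constant $p$.

## 6. Examples

We first evaluate the bounds in the plane. On a $D$-regular network, the $F$-local condition of Yan et al. (2019) requires $F/D\le1/6$, by Proposition 1. On sufficiently good expanders, Theorem 5 allows any ratio below $1/4$, and any ratio below $1/3$ against consistent attackers.

For instance, take $\varepsilon=0.005$ and $F=0.3D$. Let an $F$-local set containing $2\%$ of the agents be faulty and free to equivocate. Since $D<4F$, the network is not even $(2F+1)$-robust. Still, (3) holds because $0.32\le0.98/3$, so the benign agents agree. By Theorem 3, every half-plane containing the limit contains more than $0.27N$ benign initial states. Theorem 2 applies as well if no benign agent has more than $0.285D$ faulty neighbors. So small a value of $\varepsilon$ requires a very large degree, and these numbers only illustrate the asymptotic statements.

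The second example shows why equivocation has to be accounted for. Take the complete network of five agents used by Yan et al. (2019), with $d=2$, $F=1$, agent $1$ faulty, and

$$x^2(0)=(1,2),\quad x^3(0)=(2,0),\quad x^4(0)=(1,3),\quad x^5(0)=(2,4).$$

Pair agent $2$ with $3$, and agent $4$ with $5$. Let agent $1$ send each benign agent the current state of its partner. While no three benign states are collinear, each kernel consists of the partner's state alone.

Give weight $1/3$ to the kernel point. Each pair then stays on its initial segment and keeps its midpoint, while its distance is divided by $3$ at every step. The two supporting lines meet outside both segments, so no three states ever become collinear. The pairs converge to $(1.5,1)$ and $(1.5,3.5)$, and agreement fails.

This network is $(3,2)$-robust in the sense of that paper. Its $F$-total condition therefore does not cover equivocating attackers, contrary to a remark made there. The $F$-total case of Theorem 5 does cover them.

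## 7. Conclusion

For fixed dimension and a large fault bound, the safe kernel algorithm on expanders needs no more neighbors, to leading order, than any memoryless algorithm needs on any network. The reason is that almost all kernels contain a centerpoint of the whole network, and averaging their vertices moves the agents toward it. Under the margins in Theorems 2 and 3, the convergence rate is independent of the network size and the limit lies deep among the benign initial states.

The positive result for random networks requires $F$ to be at least of order $d^4$. The smallest possible degree for small $F$, in particular $F=1$, remains open, as does the second-order term of the threshold.
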